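# Convergence Theory of Diffusion Models via One Substitution and One Telescoping Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

The DDPM sampler converges in total variation at rate $\mathcal O(d|\mathcal D|)$, where $d$ is the dimension and $|\mathcal D|$ is the largest time step. This is the main theorem of the pseudo-non-Markov analysis of Anonymous (2026). We give a short proof with explicit constants, no logarithmic factor and no boundedness assumption on the network. One Gaussian substitution and a least-squares comparison control a single step. One telescoping sum then collects the discretization, network and initialization errors. This sum replaces the killed Markov chains and path-space comparison in the shortest earlier proof known to us. The same argument covers decentralized models, and shows that their classifier error does not grow with the number of steps.

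## 1 Introduction

Diffusion probabilistic models (DPMs) turn noise into data through a sequence of learned denoising steps (Ho et al., 2020). For data $p_d$ with finite second moment and a denoiser with $L^2$ error $\varepsilon_y$, Theorem 3.7 of Anonymous (2026) states that, for small $|\mathcal D|$,

$$
\mathrm{TV}\big(p(x_{t_{\min}}),p_\theta(x_{t_{\min}})\big)\le C_1d|\mathcal D|\log^k\frac1{|\mathcal D|}+C_2\varepsilon_y+C_3e^{-1/|\mathcal D|}\sqrt{\mathrm{KL}(p_d\|\gamma^d)}. \tag{1}
$$

Comparing the sampler with the exact reverse process on path space gives only order $|\mathcal D|^{1/2}$ (Chen et al., 2023; Benton et al., 2024). Li & Yan (2024) obtained the first-order rate. They and Liang et al. (2025) also treated low-dimensional data, and Jain & Zhang (2025) and Jiao et al. (2025) proved KL versions.

The closest work, and the shortest first-order proof we know, is that of Aghapour & Bayraktar (2026). Their Lemmas 2–3 control one step through the decrease of the minimum mean squared error (MMSE); for these two lemmas we rely on the account in Gao & Jiao (2026). Their Proposition 1 then combines the steps.

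Combining the steps is a real obstacle. Discretization errors must be added in TV and network errors in KL. Moreover, the network is accurate only under the true marginals, which the sampler does not follow. Changing measure directly, as in Eq. (79) of Anonymous (2026), adds $\mathcal O(|\mathcal D|)$ to the KL divergence, and hence $\mathcal O(|\mathcal D|^{1/2})$ to the TV bound. Li–Yan and Aghapour–Bayraktar avoid this loss by constructing chains that are killed where their density exceeds the true one.

**Table 1.** Ingredients of first-order TV analyses.

| Analysis | One step | Combining the steps |
|---|---|---|
| Anonymous (2026) | Four regions, tail bounds, fifth-order expansions, Whitney extension | Change of measure using a bounded network |
| Li & Yan (2024) | Typical sets, density comparison, Jacobian moment bounds | Auxiliary chains on $\mathbb R^d\cup\{\infty\}$ |
| Aghapour & Bayraktar (2026) | Posterior covariance bound, MMSE inequality | Truncated densities, two killed chains, KL between path laws, Pinsker's inequality |
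| This paper | One substitution, MMSE inequality | One recursion, Eq. (12) |

In this paper we leave the sampler unchanged and follow a test function instead. The logarithm of its conditional exponential moment is bounded, so a TV error changes its mean linearly. By Jensen's inequality, a KL error also enters linearly. Both are evaluated under the true marginals, so no auxiliary process is needed.

**Our contributions.**

- Theorem 3.5 and Corollary 3.6 give (1) with explicit constants. The whole proof is in Section 4. Inequality (1) tacitly requires the grid to reach the noise end of the schedule; we state this requirement and show that it cannot be dropped.
- The simplification over Aghapour & Bayraktar (2026) is the proof of Lemma 4.2, which gives the conclusion of the killed-chain argument from a single recursion. Our one-step bound, Lemma 4.1, is a variant of their estimate, and we do not claim its idea as new. We prove it in full, in a form that stays bounded as the signal vanishes and so sums directly over any grid.
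- Theorem 5.2 treats decentralized DPMs. The classifier term of order $L\varepsilon_a/|\mathcal D|$ in Anonymous (2026) becomes one of order $L\varepsilon_a$.

**Organization.** Section 2 fixes coordinates, Section 3 states the result, and Section 4 proves it. Section 5 gives the decentralized extension. Appendix A explains the conditions needed to read (1) correctly.

## 2 Preliminaries

**Notation.** We write $\gamma^d=\mathcal N(0,I_d)$, $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and $\mu(f)=\int f\,d\mu$. A Markov kernel $K$ acts on measures by $\mu\mapsto\mu K$ and on functions by $f\mapsto Kf$. We identify measures with their densities.

### 2.1 Diffusion probabilistic models and transition kernels

Let $Y\sim p_d$ and $G\sim\gamma^d$ be independent. The forward marginal $p(x_t)$ is the law of $\alpha_tY+\sigma_tG$, where $\alpha_t^2+\sigma_t^2=1$. Fix a grid

$$\mathcal D=\{0<t_{\min}=t_0<\dots<t_T=t_{\max}<1\}$$

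with largest gap $|\mathcal D|$. The DDPM sampler starts from $x_{t_T}\sim\gamma^d$. Between adjacent times $s<t$, with $\alpha_{t|s}=\alpha_t/\alpha_s$ and $\sigma_{t|s}^2=1-\alpha_{t|s}^2$, it sets

$$
x_s=\frac{\alpha_{t|s}\sigma_s^2}{\sigma_t^2}x_t+\frac{\alpha_s\sigma_{t|s}^2}{\sigma_t^2}y_\theta(x_t,t)+\frac{\sigma_{t|s}\sigma_s}{\sigma_t}g,
$$

with a fresh $g\sim\gamma^d$. Its output law is $p_\theta(x_{t_{\min}})$.

We use the usual coordinates of stochastic localization (see Montanari, 2023):

$$
z_t=\frac{\alpha_t}{\sigma_t^2}x_t,\qquad \lambda_t=\frac{\alpha_t^2}{\sigma_t^2},\qquad h=\lambda_s-\lambda_t=\frac{\alpha_s^2\sigma_{t|s}^2}{\sigma_s^2\sigma_t^2}.
$$

Rescaling changes neither TV nor KL. Write $y_{\theta,t}(z_t)=y_\theta(x_t,t)$. The forward marginal becomes the law $p_t$ of $Z_t=\lambda_tY+\sqrt{\lambda_t}\,G$, and the sampler becomes

$$
z_s=z_t+h\,y_{\theta,t}(z_t)+\sqrt h\,g. \tag{2}
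$$

Call this kernel $Q$. Let $K$ be the same kernel with the exact denoiser $\bar y_t(z)=\mathbb E[Y\mid Z_t=z]$.

The law of $Y$ given $Z_t=z$ is proportional to $e^{\langle z,y\rangle-\lambda_t\|y\|^2/2}p_d(dy)$. Differentiating under the integral shows that $\bar y_t$ is smooth and

$$
\nabla\bar y_t(z)=\operatorname{Cov}(Y\mid Z_t=z). \tag{3}
$$

Let $m_t=\mathbb E\|Y-\bar y_t(Z_t)\|^2$ be the MMSE. Comparison with the estimators $0$ and $Z_t/\lambda_t$ gives

$$
m_t\le\min\{\mathbb E\|Y\|^2,\ d/\lambda_t\}. \tag{4}
$$

### 2.2 Decentralized DPMs

In a decentralized model (McAllister et al., 2025), the data law is a mixture $p_d=\sum_{l=1}^L\pi_lp_d^l$ of cluster laws. A superscript $l$ marks an object built from $p_d^l$. The posterior weight of cluster $l$ is $a^l=\pi_lp_t^l/p_t$.

The sampler analyzed by Anonymous (2026) draws a label $l$ at each step from a learned probability vector $a_\phi(z_t,t)$. It then applies (2) with that cluster's network $y_{\theta,t}^l$.

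## 3 Convergence Theory of DPMs

### 3.1 Assumptions

**Assumption 3.1.** $M=\mathbb E\|Y\|^2<\infty$.

**Assumption 3.2.** At every grid time, $\int\|y_{\theta,t}-\bar y_t\|^2\,dp_t\le\varepsilon_y^2$.

**Assumption 3.3.** $\alpha_0=1$, $\alpha_1=0$, and $-C_\alpha\le d\alpha_t/dt<0$.

**Remark 3.4.** These are the assumptions of Anonymous (2026), without the requirements that $y_\theta$ be bounded and that $\varepsilon_y<1$.

### 3.2 Main results

Put $\sigma_*=\sigma_{t_{\min}}$ and $F=\mathrm{KL}(p(x_{t_{\max}})\|\gamma^d)$.

**Theorem 3.5 (Main Theorem).** *Under Assumptions 3.1–3.3, every grid satisfies*

$$
\mathrm{TV}\big(p(x_{t_{\min}}),p_\theta(x_{t_{\min}})\big)\le
\underbrace{C_1\,d\,|\mathcal D|}_{\text{discretization}}
+\underbrace{\frac{\varepsilon_y}{2\sigma_*}}_{\text{network}}
+\underbrace{\sqrt{F/2}}_{\text{forward}}, \tag{5}
$$

*where*

$$
C_1=\frac{4C_\alpha}{\sigma_*^4}\min\Big\{\frac Md,\frac1{\lambda_{t_{\max}}}\Big\},\qquad
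F\le\alpha_{t_{\max}}^2\min\Big\{\mathrm{KL}(p_d\|\gamma^d),\ \frac{M+d\lambda_{t_{\max}}}2\Big\}. \tag{6}
$$

**Corollary 3.6.** *Let $|\mathcal D|\le1/e$, $k=1$ and $C_2=1/(2\sigma_*)$.*

1. *If $\alpha_{t_{\max}}\le e^{-1/|\mathcal D|}$, then (1) holds with $C_1$ as in (6) and $C_3=1/\sqrt2$.*
2. *If only $\alpha_{t_{\max}}\le c|\mathcal D|$, then (1) holds even with $C_3=0$, after adding $\frac c2\sqrt{M/d+\sigma_*^{-2}}$ to $C_1$. With $c=C_\alpha$, this covers every grid with $1-t_{\max}\le|\mathcal D|$.*

*Proof.* Insert the first and second bounds on $F$, respectively, into (5). Use $\log(1/|\mathcal D|)\ge1$, $\lambda_{t_{\max}}\le\sigma_*^{-2}$ and $\sqrt d\le d$. ∎

**The right endpoint.** The factor $e^{-1/|\mathcal D|}$ in (1) comes from Ornstein–Uhlenbeck decay (Anonymous, 2026, Appendix A.6). That derivation presupposes a forward process run for time $1/|\mathcal D|$, which is the condition in part 1. Without a condition on $t_{\max}$, inequality (1) is false (Appendix A.1), whereas (5) holds for every grid.

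**The constants.** By (6), $C_1$ can be chosen independently of the data, in which case it depends on $t_{\max}$. So does the constant in Lemma B.1 of Anonymous (2026). Alternatively, $C_1$ can be chosen independently of $t_{\max}$, in which case it depends on the second moment per coordinate, $M/d$. The two dependences cannot both be removed (Appendix A.2).

## 4 Proof of the Main Theorem

### 4.1 Bounding the discretization error via a Gaussian substitution

Like Anonymous (2026), we condition on the data point. Comparing densities through the Jacobian of the denoiser goes back at least to Li et al. (2023). Bounding the one-step TV error by an MMSE decrement is due to Aghapour & Bayraktar (2026).

**Lemma 4.1.** *For adjacent times $s<t$, we have $m_s\le m_t$ and*

$$
\mathrm{TV}(p_s,p_tK)\le h(m_t-m_s)+\frac{h^2}{2\lambda_s}m_t. \tag{7}
$$

*Proof.* Take independent $Y\sim p_d$, $W\sim\mathcal N(0,\lambda_tI)$ and $V\sim\mathcal N(0,hI)$. Put

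$$
Z=\lambda_tY+W,\quad S=W+V,\quad \xi=Y-\bar y_t(Z),\quad \Sigma=\operatorname{Cov}(Y\mid Z),\quad b=h\lambda_t/\lambda_s.
$$

The two laws in (7) are those of

$$
Z'=Z+hY+V=\lambda_sY+S,\qquad \tilde Z=Z+h\bar y_t(Z)+V=\lambda_sY+(S-h\xi).
$$

The Gaussian vector $N=W-(\lambda_t/\lambda_s)S$ is uncorrelated with $S$, so $Y,N,S$ are independent. Also $Z=N+(\lambda_t/\lambda_s)Z'$.

*Substitution.* Fix $(Y,N)$. By (3), the map $S\mapsto S-h\xi$ has symmetric Jacobian $I+b\Sigma\succeq I$, so it is injective. Let $f:\mathbb R^d\to[0,1]$ be measurable. Substitute this map in the Gaussian integral over $S$, discarding anything outside its range, and average over $(Y,N)$:

$$
\mathbb Ef(Z')\ge\mathbb E\big[f(\tilde Z)e^{-U}\big]\ge\mathbb E\big[f(\tilde Z)(1-U)\big],\qquad
U=\frac{\|S-h\xi\|^2-\|S\|^2}{2\lambda_s}-\log\det(I+b\Sigma).
$$

Since $0\le\log\det(I+b\Sigma)\le b\operatorname{tr}\Sigma$, the variable $U$ is integrable.

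Now condition on $(Z,V)$, which determines $\tilde Z$. Then $\xi$ has mean zero and covariance $\Sigma$. As $S=Z+V-\lambda_tY$, the conditional mean of $\langle S,\xi\rangle$ is $-\lambda_t\operatorname{tr}\Sigma$. Therefore

$$
\mathbb E[U\mid Z,V]=b\operatorname{tr}\Sigma-\log\det(I+b\Sigma)+\frac{h^2}{2\lambda_s}\operatorname{tr}\Sigma\ \ge0.
$$

Because this is nonnegative, $\mathbb E[f(\tilde Z)U]\le\mathbb EU$. Taking the supremum over $f$ gives

$$
\mathrm{TV}(p_s,p_tK)\le\mathbb EU=b\,m_t-\mathbb E\log\det(I+b\Sigma)+\frac{h^2}{2\lambda_s}m_t. \tag{8}
$$

*Least squares.* Estimate $Y$ by

$$\bar y_t(Z)+(I+h\Sigma)^{-1}\Sigma\,\big(Z'-Z-h\bar y_t(Z)\big).$$

The error is $(I+h\Sigma)^{-1}(\xi-\Sigma V)$. Given $Z$, it has mean zero and covariance $\Sigma(I+h\Sigma)^{-1}$. The estimator is a function of $(N,Z')$, and $N$ is independent of $(Y,Z')$, so its mean squared error is at least $m_s$. Using $b\le h$ and $x/(1+x)\le\log(1+x)\le x$, we get

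$$
b\,m_s\le b\,\mathbb E\operatorname{tr}\big[\Sigma(I+h\Sigma)^{-1}\big]\le\mathbb E\log\det(I+b\Sigma)\le b\,m_t.
$$

Thus $m_s\le m_t$, and (7) follows from (8) and $b\le h$. ∎

To sum (7), put $r_t=\sqrt{\lambda_t}=\alpha_t/\sigma_t$. On $[t_{\min},1]$ we have $r_t\le1/\sigma_*$ and $|r_t'|=|\alpha_t'|/\sigma_t^3$. Hence $r_s-r_t\le\eta:=C_\alpha|\mathcal D|/\sigma_*^3$. Since $h\le2r_s(r_s-r_t)$, the right side of (7) is at most

$$\frac{2\eta}{\sigma_*}(m_t-m_s)+2\eta\,m_{t_{\max}}(r_s-r_t).$$

Both terms telescope. By (4),

$$
\sum_{\text{steps}}\mathrm{TV}(p_s,p_tK)\le\frac{4C_\alpha}{\sigma_*^4}\,m_{t_{\max}}|\mathcal D|\le C_1d|\mathcal D|. \tag{9}
$$

### 4.2 Bounding the approximation error via a telescoping sum

For positive probability densities $\mu,\nu$ and a $\mu$-integrable function $v$, Jensen's inequality applied to $\nu(e^v)=\mu(e^v\nu/\mu)$ gives

$$
\mu(v)\le\log\nu(e^v)+\mathrm{KL}(\mu\|\nu). \tag{10}
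$$

This is the easy half of the Donsker–Varadhan formula. The next proof combines two classical ideas: the logarithmic transform of stochastic control (Fleming, 1978) and the dual proof of Pinsker's inequality (Bobkov & Götze, 1999).

**Lemma 4.2.** *Let $\mu_0,\dots,\mu_T$ and $\nu_T$ be positive probability densities. For $1\le i\le T$, let $K_i,Q_i$ be Markov kernels with positive densities, and set $\nu_{i-1}=\nu_iQ_i$. Put*

$$
\Delta_i=\mathrm{TV}(\mu_{i-1},\mu_iK_i),\qquad H_i=\int\mathrm{KL}\big(K_i(z,\cdot)\|Q_i(z,\cdot)\big)\,\mu_i(dz),\qquad H=\mathrm{KL}(\mu_T\|\nu_T)+\sum_iH_i.
$$

*Then*

$$
\mathrm{TV}(\mu_0,\nu_0)\le\sum_i\Delta_i+\sqrt{H/2}. \tag{11}
$$

*Proof.* Fix a Borel set $A$ and $\beta>0$. Define $v_0=\beta\mathbf 1_A$ and $v_i=\log Q_ie^{v_{i-1}}$. Then $0\le v_i\le\beta$ and $\nu_T(e^{v_T})=\nu_0(e^{v_0})$. The definition of $\Delta_i$, followed by (10) at each point $z$, gives

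$$
\mu_{i-1}(v_{i-1})\le\mu_i(K_iv_{i-1})+\beta\Delta_i\le\mu_i(v_i)+H_i+\beta\Delta_i. \tag{12}
$$

Sum over $i$ and apply (10) to $\mu_T(v_T)$:

$$
\beta\mu_0(A)\le\log\nu_0(e^{\beta\mathbf 1_A})+H+\beta\sum_i\Delta_i.
$$

As a function of $\beta$, the logarithm has value $0$ and slope $\nu_0(A)$ at zero. Its second derivative is a Bernoulli variance, hence at most $1/4$. So it is at most $\beta\nu_0(A)+\beta^2/8$, and

$$\mu_0(A)-\nu_0(A)\le\sum_i\Delta_i+\frac H\beta+\frac\beta8.$$

Take the infimum over $\beta$ and the supremum over $A$. ∎

**Proof of Theorem 3.5.** Apply Lemma 4.2 with $\mu_i=p_{t_i}$, the kernels of Section 2.1, and $\nu_T$ the rescaled Gaussian initialization. The two kernels at a step are Gaussian with covariance $hI$, so their KL divergence is $\frac h2\|\bar y_t-y_{\theta,t}\|^2$. The steps $h$ sum to at most $\sigma_*^{-2}$. Hence $H\le F+\varepsilon_y^2/(2\sigma_*^2)$, and (5) follows from (9) and (11).

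*Bounding the forward error.* The first bound on $F$ in (6) is the standard entropy decay of the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Theorem 5.2.1): for $0\le\alpha\le1$,

$$\mathrm{KL}\big(\operatorname{Law}(\alpha Y+\sqrt{1-\alpha^2}\,G)\,\big\|\,\gamma^d\big)\le\alpha^2\,\mathrm{KL}(p_d\|\gamma^d).$$

For the second, take $t=t_{\max}$. Convexity of KL and $-\log\sigma_t^2\le\lambda_t$ give

$$
F\le\tfrac12\big(\alpha_t^2M-d\alpha_t^2-d\log\sigma_t^2\big)\le\tfrac12\alpha_t^2(M+d\lambda_t).\qquad∎
$$

**Remark 4.3.** The same lemmas handle geometric grids. If $h\le\kappa\lambda_t$ at every step, then (4) bounds the right side of (7) by $\kappa(\lambda_tm_t-\lambda_sm_s)+\frac32\kappa^2d$. The discretization error is then at most $\kappa d(1+\frac32T\kappa)$, independently of $M$ and of both endpoints. For $\kappa=\mathcal O(\log T/T)$, this is $\mathcal O(d\log^2T/T)$.

## 5 Extension to Decentralized DPMs

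**Assumption 5.1.** At every grid time and for every $l$,

$$
\sum_{j=1}^L\int a^j\|y_{\theta,t}^j-\bar y_t^j\|^2dp_t\le\bar\varepsilon_y^2,\qquad \int(a_\phi^l-a^l)^2dp_t\le\varepsilon_a^2,\qquad \sup_z\|y_{\theta,t}^l(z)\|\le B.
$$

Assumption 5.1 of Anonymous (2026) implies this with $\bar\varepsilon_y=\sqrt L\,\varepsilon_y$.

**Theorem 5.2.** *Under Assumptions 3.1, 3.3 and 5.1, if $|\mathcal D|\le\sigma_*^4/(8C_\alpha B^2)$, the output law $\hat p_{\theta,\phi}$ of the decentralized sampler satisfies*

$$
\mathrm{TV}\big(p(x_{t_{\min}}),\hat p_{\theta,\phi}(x_{t_{\min}})\big)\le C_1d|\mathcal D|+\frac{\bar\varepsilon_y+2BL\varepsilon_a}{\sigma_*}+\sqrt{F/2}.
$$

*Proof.* Apply Lemma 4.2 with $K=\sum_la^lK^l$ and $Q=\sum_la_\phi^lQ^l$.

*Discretization error.* We have $p_tK=\sum_l\pi_lp_t^lK^l$ and $p_s=\sum_l\pi_lp_s^l$. Also $\sum_l\pi_lm_t^l\le m_t$, since revealing the label cannot increase the MMSE. Averaging the first inequality of (9) over the clusters gives $\sum_i\Delta_i\le C_1d|\mathcal D|$.

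*Score approximation error.* Fix a step and a point $z$, and regard the kernels at $z$ as densities. Put $R=\sum_la^lQ^l$. The function $v=\log(R/Q)$ grows at most linearly, so (10) applies with $\mu=K$ and $\nu=R$:

$$
\mathrm{KL}(K\|Q)=\mathrm{KL}(K\|R)+K(v)\le2\,\mathrm{KL}(K\|R)+\log\int\frac{R^2}Q.
$$

By convexity of KL and $\log x\le x-1$, this is at most

$$h\sum_la^l\|\bar y_t^l-y_{\theta,t}^l\|^2+\int\frac{(R-Q)^2}Q.$$

*Class approximation error.* Convexity gives $1/Q\le\sum_ja_\phi^j/Q^j$. Both weight vectors sum to one, so for every $j$,

$$R-Q=\sum_l(a^l-a_\phi^l)(Q^l-Q^j).$$

Section 4.1 gives $h\le2C_\alpha|\mathcal D|/\sigma_*^4$, so $4hB^2\le1$. Hence

$$
\int\frac{(Q^l-Q^j)^2}{Q^j}=e^{h\|y_{\theta,t}^l-y_{\theta,t}^j\|^2}-1\le8hB^2.
$$

The triangle inequality in $L^2(1/Q^j)$ now gives $\int(R-Q)^2/Q\le8hB^2\|a-a_\phi\|_1^2$.

Integrating against $p_t$ and summing over the steps yields $H\le F+\sigma_*^{-2}(\bar\varepsilon_y^2+8B^2L^2\varepsilon_a^2)$. Inequality (11) finishes the proof. ∎

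Thus the classifier error stays bounded as the grid is refined, with no change to training. Tang et al. (2026) proved a related Wasserstein bound for an ODE sampler, assuming bounded data and uniformly accurate networks.

## 6 Conclusion

First-order convergence of DDPM rests on two facts. The error of one step is controlled by quantities that telescope along the grid. A logarithmic transform of the test function then accumulates TV and KL errors together, under the true marginals. The second fact uses no Gaussian structure, so it applies unchanged to decentralized samplers.

## References

- A. Aghapour and E. Bayraktar (2026). Why diffusion sampling can ignore ambient dimension: rate-distortion bounds in KL and TV. arXiv:2605.07969, revised version.
- Anonymous (2026). Convergence theory of decentralized diffusion models via pseudo-non-Markov analysis. Manuscript.
- D. Bakry, I. Gentil and M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
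- J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR.
- S. Bobkov and F. Götze (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163.
- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. Zhang (2023). Sampling is as easy as learning the score. ICLR.
- W. Fleming (1978). Exit probabilities and optimal stochastic control. *Appl. Math. Optim.* 4.
- Y. Gao and Y. Jiao (2026). Distribution-free regularity bounds for diffusion models. arXiv:2612.37978.
- J. Ho, A. Jain and P. Abbeel (2020). Denoising diffusion probabilistic models. NeurIPS.
- N. Jain and T. Zhang (2025). A sharp KL-convergence analysis for diffusion models under minimal assumptions. Preprint.
- Y. Jiao, Y. Zhou and G. Li (2025). Optimal convergence analysis of DDPM for general distributions. arXiv:2510.27562.
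- G. Li, Y. Wei, Y. Chen and Y. Chi (2023). Towards faster non-asymptotic convergence for diffusion-based generative models. arXiv:2306.09251.
- G. Li and Y. Yan (2024). $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. arXiv:2409.18959.
- J. Liang, Z. Huang and Y. Chen (2025). Low-dimensional adaptation of diffusion models: convergence in total variation. arXiv:2501.12982.
- D. McAllister, M. Tancik, J. Song and A. Kanazawa (2025). Decentralized diffusion models. CVPR.
- A. Montanari (2023). Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
- C. Tang, X. Xue, F. Wang, C. Zhang and H. Yin (2026). Wasserstein convergence of ODE-based samplers in decentralized diffusion model via velocity field decomposition. arXiv:2606.15835.

## Appendix A: Discussion of the Statement

These examples are not part of the proof. In both, $d=1$, the data law is uniform on an interval, and $y_\theta=\bar y$. So the network is bounded, $\varepsilon_y$ can be arbitrarily small, and $\mathrm{KL}(p_d\|\gamma^1)<\infty$.

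### A.1 The grid must approach the right endpoint

Fix $t_{\min}<t_{\max}<1$. Choose $\epsilon>0$ such that

$$w=(1+\epsilon)(\lambda_{t_{\min}}-\lambda_{t_{\max}})<\lambda_{t_{\min}},$$

and let $p_d$ be uniform on $[1,1+\epsilon]$. By (2), the sampler's output is at most $w$ plus a centered Gaussian. It therefore lies in $(-\infty,w]$ with probability at least $1/2$, on every grid with these endpoints.

The true variable is at least $\lambda_{t_{\min}}$ plus a centered Gaussian, so it lies there with a fixed probability below $1/2$. As $|\mathcal D|\to0$, the left side of (1) stays bounded away from zero, while the right side can be made to vanish.

### A.2 The constants must depend on the data or on the right endpoint

Take $\alpha_t=1-t$ and $\tau=(1-t_{\min})/T$, and let $T\to\infty$. Set $t_i=t_{\min}+i\tau$ for $i<T$, and $t_T=1-e^{-1/\tau}$. Then $|\mathcal D|=\tau$ and $\alpha_{t_{\max}}=e^{-1/|\mathcal D|}$.

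Let $p_d$ be uniform on $[-R,R]$, with $R=e^{1/(2\tau)}$. Since $\mathrm{KL}(p_d\|\gamma^1)=\mathcal O(R^2)$, the right side of (1) can be made to vanish if its constants are fixed.

By symmetry and (3), $|\bar y_t(z)|\le R^2|z|$. The initialization has $\mathbb E|z_{t_T}|=\mathcal O(R^{-2})$, so the first step gives $\mathbb E|z_{t_{T-1}}|=\mathcal O(1)$.

The posterior is $\mathcal N(z/\lambda_t,1/\lambda_t)$ restricted to a symmetric interval, so also $|\bar y_t(z)|\le|z|/\lambda_t$. As $\lambda_{t_i}\ge\tau^2$ for $i<T$, each later step satisfies

$$
\frac{\mathbb E|z_s|}{\lambda_s}\le\frac{\mathbb E|z_t|}{\lambda_t}+\frac1\tau.
$$

The output therefore has first moment $\mathcal O(\tau^{-2})$. The density $p_{t_{\min}}$ is at most $1/(2R\lambda_{t_{\min}})$. Hence the interval $[-\tau^{-3},\tau^{-3}]$ has probability tending to $1$ under the sampler and to $0$ under $p_{t_{\min}}$, and the TV distance tends to $1$.
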